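# How Many Rivals Can One Algorithm Beat? Bounds on Free Leftovers in Permutation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Free Leftovers theorem of Corne and Knowles gives every black-box algorithm a rival which it outperforms, under some antisymmetric comparative metric, when results are summed over a permutation space. They asked what proportion of algorithms can be outperformed in this way. We study this question for deterministic, non-revisiting algorithms which make $m$ evaluations among $n$ points. The metric may depend on the given algorithm, but one metric must serve against all rivals. Write $(n)_m=n(n-1)\cdots(n-m+1)$. We prove that a proportion of at least $1/(n)_m$ of algorithms always remains unbeaten. For large $n$ and $4\le m\le n^{1/5}$, we construct an algorithm and a metric which leave at most $13m/(n)_m$ unbeaten. The least possible proportion is therefore $\Theta(n^{-m})$ for each fixed $m\ge4$. We also show that for $m\ge3$, *every* algorithm has a metric which leaves at most $(21m^2\ln n/n)^{\lfloor 2m/3\rfloor-1}$ unbeaten. For fixed $m\ge4$, almost every algorithm achieves $O(n^{-(m-3)})$.

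## 1 Introduction

The No Free Lunch (NFL) theorem [11] implies that all black-box algorithms tie when each is scored on its own sample and the scores are summed over all problems. Multiobjective optimisers, however, are often assessed by *comparative* metrics, which take two samples at once. Corne and Knowles [1] proved that the tie can then be broken. On a space of permutation functions, every algorithm $a$ has a rival $b$ and a well-behaved metric under which $a$ has a positive total against $b$. They closed by asking, among other things, what proportion of algorithms a given algorithm can outperform.

We take the question in its demanding form, in which the metric is fixed before the rival is chosen. One might expect the answer to be about one half. Under any one metric, the average algorithm beats at most half of all algorithms. Moreover, as we shall see, the totals of any one algorithm against all rivals sum to zero.

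In fact, with three or more evaluations on a large search space, every algorithm can be made to beat nearly all others. The quantity of interest is thus the least proportion $\varepsilon(a)$ of algorithms that a metric can leave unbeaten by $a$, where a tie counts as unbeaten. Table 1 collects our bounds. The first two determine, to within a factor of $13m$, how far the Free Leftovers theorem can be extended in this direction.

**Table 1:** Bounds on the unbeaten proportion, for $m$ evaluations on a permutation space with $n$ points

| Theorem | Algorithms $a$ | Range | Bound on $\varepsilon(a)$ |
|---|---|---|---|
| 1 | all | $1\le m\le n$ | $\ge 1/(n)_m$ |
| 2 | an explicit one | $4\le m\le n^{1/5}$, $n$ large | $\le 13m/(n)_m$ |
| 3 | all | $3\le m\le n$ | $\le(21m^2\ln n/n)^{\lfloor 2m/3\rfloor-1}$ |
| 4 | all but a proportion $e^{-n/256}$ | $4\le m\le n/(256\ln n)$ | $\le 2^{m-2}/(n)_{m-3}$ |

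Section 2 reviews earlier work and section 3 fixes notation. Section 4 proves the lower bound, and section 5 constructs the algorithm which nearly attains it. Section 6 treats arbitrary and typical algorithms. Section 7 shows that, for fixed $m\ge3$, almost all rivals can be beaten even with a win/draw/loss metric which ignores the order of evaluation. Section 8 concludes.

## 2 About Free Leftovers and Counting Algorithms

Two lines of earlier work are relevant. The first concerns pairwise comparison. NFL holds on sets of functions closed under permutation [8], and extends to several objectives [1, 5, 9]. Wolpert and Macready [11] showed by example that the *joint* distribution of two algorithms' samples can nevertheless be asymmetric. Corne and Knowles [1] turned such asymmetries into the Free Leftovers theorem, using metrics which are nonzero on a single pair of samples and its reverse. Theirs is the closest work to ours, and their metrics are our building blocks.

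Köppen [5] separated multiobjective algorithms by a tournament measure, and [2] obtained differences from the use of archives. Zitzler et al. [12] analysed binary quality indicators in general. Immorlica et al. [3] studied how to beat an opposing algorithm in games such as ranking and binary search. Later accounts of NFL record that comparative metrics escape it [6], and list head-to-head behaviour as a subject for future research [10].

The second line counts algorithms instead of problems. For example, Montañez [7] bounds the proportion of search strategies which do well on a fixed problem. Such results concern absolute performance. We know of no earlier quantitative answer to the question of [1].

We use the standard view of an algorithm as a decision tree, for which see [4]. Lemma 1 below is a combinatorial relative of Gordan's theorem of the alternative. The recursion in Lemma 2 is the classical argument for the survival probability of a critical branching process. Both are proved in full.

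## 3 Preliminaries and Notation

Let $X=\{1,\dots,n\}$ be the search space, and let $Y$ be a set of $n$ fitnesses, which may be objective vectors. The *permutation space* $\Pi$ is the set of bijections $f:X\to Y$. Fix a budget $m\le n$.

A *word* is a sequence of at most $m$ distinct fitnesses, and a *trace* is a word of length $m$. Juxtaposition denotes concatenation. The prefixes of a word include the word itself and the empty word $\emptyset$.

An *algorithm* $a$ assigns a point $a(u)$ to every word $u$ of length less than $m$. This is the point visited after seeing $u$, and it must differ from the points assigned to the proper prefixes of $u$. We write $a[f]$ for the trace which $a$ produces on $f$. For a fitness $y$ in a word $v$, we write $a_v(y)$ for the point at which $y$ is found. Thus $a_v(y)=a(u)$, where $u$ is the part of $v$ before $y$. Every algorithm produces each trace on exactly $(n-m)!$ problems, which is NFL for $\Pi$.

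Following [1], a *well-behaved metric* is a real function on pairs of traces with $\Psi(v,w)=-\Psi(w,v)$. We say that $a$ *outperforms* $b$ if

$$G_\Psi(a,b):=\sum_{f\in\Pi}\Psi(a[f],b[f])>0 .$$

With $b$ drawn uniformly from the finite set of algorithms, define

$$\varepsilon(a)=\min_\Psi\ \Pr\big(G_\Psi(a,b)\le0\big),$$

where $\Psi$ ranges over well-behaved metrics. In [1] an algorithm is also defined on samples which it can never reach. Counting those choices changes no proportion, since each of our algorithms has the same number of such extensions.

A uniform $b$ can be generated from short words to long ones, by choosing $b(u)$ uniformly from the $n-|u|$ permitted points. So the points which $b$ visits along a fixed word form a uniform sequence of distinct points. Also, given the choices at the prefixes of $u$, the parts of $b$ at the extensions of $uy$ are independent for different $y$.

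We often use the following fact. If independent events have probabilities summing to at least $\lambda$, then

$$\Pr(\text{at least one occurs})\ \ge\ 1-e^{-\lambda}\ \ge\ \frac{\lambda}{1+\lambda}. \tag{1}$$

The last expression is at least $\lambda/2$ when $\lambda\le1$.

## 4 A Limit on Free Leftovers

To bound $\varepsilon(a)$ from below, we form a team of $(n)_m$ algorithms which, on every problem, produce every trace exactly once between them. No algorithm can beat the whole team.

**Theorem 1** For $1\le m\le n$ and every algorithm $a$, we have $\varepsilon(a)\ge1/(n)_m$.

**Proof of Theorem 1:**
For each word $u$ of length $j<m$, and each sequence $x$ of $j$ distinct points, choose a bijection $\sigma_{u,x}$ from $\{1,\dots,n-j\}$ to the points outside $x$. Make these choices uniformly and independently.

There are $(n)_m$ index vectors $i=(i_0,\dots,i_{m-1})$ with $1\le i_j\le n-j$. Let $b_i$ be the algorithm which, having visited $x$ and seen $u$, next visits $\sigma_{u,x}(i_{|u|})$. Different words use independent bijections, so each $b_i$ is uniformly distributed.

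Fix $f$ and a trace $w$. We have $b_i[f]=w$ exactly when $b_i$ visits $f^{-1}(w_1),\dots,f^{-1}(w_m)$ along $w$. This determines $i_0,i_1,\dots$ in turn, so it holds for exactly one $i$. Hence, for any well-behaved $\Psi$,

$$\sum_iG_\Psi(a,b_i)=\sum_f\sum_w\Psi(a[f],w)=(n-m)!\sum_{v,w}\Psi(v,w)=0 .$$

Some $b_i$ therefore has $G_\Psi(a,b_i)\le0$, whatever the bijections are. The union bound gives $1\le(n)_m\Pr(G_\Psi(a,b)\le0)$. ∎

Taking expectations in the displayed identity also shows that $G_\Psi(a,b)$ has mean zero over $b$. To beat most rivals, a metric must concentrate all the losses of $a$ on a few of them.

## 5 An Algorithm Which Nearly Attains the Limit

We first give a general way to concentrate losses. Fix $a$. For words $v$ and $w$, say that $b$ *realises* $(v,w)$ if there is an $f\in\Pi$ such that $a[f]$ begins with $v$ and $b[f]$ begins with $w$. Every partial injection from $X$ to $Y$ extends to a bijection, so this is equivalent to

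$$a_v(y)=b_w(y')\iff y=y'\qquad\text{for all }y\text{ in }v\text{ and }y'\text{ in }w. \tag{2}$$

If one word contains all the fitnesses of the other, it is enough to check that the common fitnesses are found at the same points. The rest of (2) then follows because algorithms do not revisit points.

Let $R(v,w)$ be the set of algorithms which realise $(v,w)$. If the words have $s$ fitnesses in common, then (2) prescribes $s$ of the points which $b$ visits along $w$. Hence

$$\Pr(R(v,w))\le1/(n)_s . \tag{3}$$

Call a set $S$ of algorithms *balanced* if, for all traces $v$ and $w$, it meets $R(w,v)$ whenever it meets $R(v,w)$. The same implication then holds for all words, as we see by extending them to the traces of a witnessing problem.

**Lemma 1** If a set $Z$ of algorithms meets every nonempty balanced set, then there is a well-behaved metric under which $a$ outperforms every algorithm outside $Z$. In particular, $\varepsilon(a)\le\Pr(Z)$.

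**Proof of Lemma 1:**
Let $S_1$ be the complement of $Z$. If $S_i\subseteq S_1$ is nonempty, it is not balanced. So there are traces $v_i,w_i$ such that $S_i$ meets $R(v_i,w_i)$ but not $R(w_i,v_i)$. Put $S_{i+1}=S_i\setminus R(v_i,w_i)$. After finitely many steps nothing remains.

Let $\Psi_i$ be $1$ at $(v_i,w_i)$, be $-1$ at $(w_i,v_i)$, and be zero elsewhere. Put $\Psi=\sum_i\delta^i\Psi_i$, where $\delta=1/(n!+2)$.

Suppose $b$ is removed at step $i$. For $j<i$, it realises neither $(v_j,w_j)$ nor $(w_j,v_j)$, so $G_{\Psi_j}(a,b)=0$. Also $G_{\Psi_i}(a,b)\ge1$, and $|G_{\Psi_j}(a,b)|\le n!$ for all $j$. Therefore

$$G_\Psi(a,b)\ge\delta^i-\frac{n!\,\delta^{i+1}}{1-\delta}>0 .\qquad∎$$

Our task is now to start from any member of a balanced set and reach a member of a very small set $Z$. We have two moves. We may change the problem while keeping the rival, or we may exchange the two traces and pass to the new rival which balance provides.

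**Theorem 2** There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $4\le m\le n^{1/5}$, some algorithm $a$ has $\varepsilon(a)\le13m/(n)_m$.

The construction uses the fact that the *last* fitness an algorithm sees can be changed without affecting the points it visits. Our algorithm reads certain fitnesses as instructions about which point to visit last. This lets us rewrite a rival's trace one entry at a time, until it becomes a trace chosen in advance. We deal first with rivals whose first point differs from that of $a$.

**Lemma 2** Let $n$ be sufficiently large, let $3\le m\le n^{1/5}$, and let $\Gamma$ be a set of at most $m$ fitnesses. Put $a(\emptyset)=1$. We can define $a$ on all words whose first fitness is outside $\Gamma$, and choose a set $Z$ with $\Pr(Z)\le(6m+3)/(n)_m$, so that the following holds. However $a$ is completed, $Z$ meets every balanced set which contains an algorithm $b$ with $b(\emptyset)\ne1$.

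**Proof of Lemma 2:**
*The algorithm.* Put $K=\lceil6m^2\ln n\rceil$ and $Q=\{m+1,\dots,m+K\}$. For large $n$ we have $Km+m\le n/m$ and $e^{-n/16}\le n^{-m}$. For $q\in Q$, define the *route*

$$r_q=(3,\,q,\,4,\,5,\dots,m,\,1),$$

which is $(3,q,1)$ when $m=3$. It has $m$ points. Let $M_q$ be the set of its first $m-1$ points.

Choose distinct fitnesses $c_{q,x}\notin\Gamma$ for $q\in Q$ and $x\in M_q$. Call all other fitnesses outside $\Gamma$ *plain*, and call a word plain if all its entries are. At most $Km$ fitnesses are not plain. So every word of length less than $m$ can be extended by at least $(1-1/m)n$ different plain fitnesses.

Algorithm $a$ visits point 1 and continues as follows.

- If it sees a plain fitness there, it visits $2,3,\dots,m$ in order.
- If it sees $c_{q,x}$, it visits $M_q\setminus\{x\}$ in increasing order, and then $x$.

Say that $b$ *follows $r_q$ along* a word $u$ if the points it assigns to the successive prefixes of $u$ are the first $|u|+1$ points of $r_q$. For a plain word $u$ of length $m-1$, let $F_q(u)$ be the set of such $b$. Thus $\Pr(F_q(u))=1/(n)_m$. Let $B_q$ be the union of the $F_q(u)$ over all these $u$, and fix one of these words, $u^*$.

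*Rewriting a trace.* We claim that a balanced set $S$ which meets $B_q$ also meets $F_q(u^*)$. Any plain word of length $m-1$ can be turned into $u^*$ by changing one entry at a time, going through a plain word disjoint from both. So it suffices to pass from $F_q(u)$ to $F_q(u')$, where $u'$ is obtained by replacing the $i$th entry $y$ of $u$ with a plain $y'$ not in $u$.

Let $b\in S\cap F_q(u)$. Let $x$ be the $i$th point of $r_q$, and put $c=c_{q,x}$. Take a problem $f$ which places the fitnesses $uc$ along $r_q$. Then $b[f]=uc$. Since $f(1)=c$, we have $a[f]=cpy$, where $p$ is an ordering of the other entries of $u$.

By balance, there are $b'\in S$ and $f'\in\Pi$ with $a[f']=uc$ and $b'[f']=cpy$. Interchange the fitnesses $y$ and $y'$ in $f'$. Neither algorithm saw $y'$ before this change. Algorithm $b'$ saw $y$ last, so its trace becomes $cpy'$. Algorithm $a$ still sees a plain fitness first, so it still visits $1,\dots,m$, and its trace becomes $u'c$.

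By balance again, some $b''\in S$ realises $(cpy',u'c)$. The first fitness $c$ determines all the points of $a$. Hence these fitnesses lie where they did in $f$, with $y'$ in place of $y$. It follows that $b''\in F_q(u')$, which proves the claim. Table 2 shows an example.

**Table 2:** Replacing $\beta$ by $\beta'$ in $u=\alpha\beta\gamma$, with $m=4$ and $c=c_{q,q}$

| Rival | Points of $a$ | Trace of $a$ | Points of rival | Trace of rival |
|---|---|---|---|---|
| $b$ | $1,3,4,q$ | $c\,\alpha\,\gamma\,\beta$ | $3,q,4,1$ | $\alpha\,\beta\,\gamma\,c$ |
| $b'$ | $1,2,3,4$ | $\alpha\,\beta\,\gamma\,c$ | $4,1,3,2$ | $c\,\alpha\,\gamma\,\beta$ |
| $b'$ | $1,2,3,4$ | $\alpha\,\beta'\gamma\,c$ | $4,1,3,2$ | $c\,\alpha\,\gamma\,\beta'$ |
| $b''$ | $1,3,4,q$ | $c\,\alpha\,\gamma\,\beta'$ | $3,q,4,1$ | $\alpha\,\beta'\gamma\,c$ |

*The set $Z$.* Let $D_0$ consist of those $b$ with $b(\emptyset)\ne1$ for which no plain word $yy'$ has $b(yy')=1$. Let $D_1$ consist of those $b$ with $b(\emptyset)=3$ which lie in no $B_q$. Put

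$$Z=D_0\ \cup\ D_1\ \cup\ \bigcup_{q\in Q}\Big(F_q(u^*)\setminus\bigcup_{q'<q}B_{q'}\Big).$$

Let $S$ be balanced and contain some $b$ with $b(\emptyset)\ne1$. We may assume that $S$ misses $D_0$ and $D_1$. Then $b(yy')=1$ for some plain word $yy'$. So $b$ realises $(y'',\,yy'y'')$ for any third plain fitness $y''$. By balance, some $b'\in S$ realises $(yy'y'',\,y'')$, which forces $b'(\emptyset)=a(yy')=3$.

As $b'\notin D_1$, the set $S$ meets some $B_q$. Take the least such $q$. By the claim, $S$ has a member in $F_q(u^*)$. By minimality, this member lies in no earlier $B_{q'}$. Hence $S$ meets $Z$.

*The size of $Z$.* Condition on a first point other than 1. For each plain $y$, we have $b(y)\ne1$ with probability at least $1/2$. Given this, (1) shows that some plain $y'$ has $b(yy')=1$ with probability at least $1/4$. There are at least $n/2$ independent choices of $y$, so $\Pr(D_0)\le e^{-n/16}\le n^{-m}$.

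Next suppose that $b$ follows $r_q$ along a plain word of length $m-1-k$. Let $\rho_k$ be the conditional probability that it does so along some plain extension of length $m-1$. By symmetry this depends only on $k$, and $\rho_0=1$. Put $\mu=1-1/m$. For $k\ge1$, at least $\mu n$ plain fitnesses can come next, and each independently succeeds with probability at least $\rho_{k-1}/n$. By (1),

$$\frac1{\rho_k}\le1+\frac1{\mu\rho_{k-1}} .$$

Induction gives $1/\rho_k\le(k+1)\mu^{-k}$. Since $\mu^{-(m-1)}\le e$, we obtain $\rho_{m-2}\ge1/(3m)$.

Now fix $J\subseteq Q$ and condition on $b(\emptyset)=3$. For each plain $y$, the probability that $b(y)\in J$ and that the corresponding route is completed is at least $|J|/(3mn)$. These events are independent for different $y$. At least $n/2$ plain fitnesses $y$ differ from the first entry of $u^*$, and their events are unaffected by further conditioning on $F_q(u^*)$.

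So, given either $b(\emptyset)=3$ or $F_q(u^*)$, the probability that $b$ lies in no $B_{q'}$ with $q'\in J$ is at most $e^{-|J|/(6m)}$. Taking $J=Q$ gives $\Pr(D_1)\le n^{-m}$. Taking $J=\{q'\in Q:q'<q\}$ for each $q$ then gives

$$\Pr(Z)\le\frac2{n^m}+\frac1{(n)_m}\sum_{j\ge0}e^{-j/(6m)}\le\frac{6m+3}{(n)_m}.\qquad∎$$

**Proof of Theorem 2:**
Choose a set of $m$ fitnesses $\Gamma=\{h_1,\dots,h_m\}$. Lemma 2 gives a partial algorithm $a$ and a set $Z_0$.

For each $i$, apply Lemma 2 again, after relabelling, to the points $X\setminus\{1\}$ and the fitnesses $Y\setminus\{h_i\}$. Use budget $m-1$, with the empty set in place of $\Gamma$. This is allowed because $3\le m-1\le(n-1)^{1/5}$. We obtain an algorithm $a^i$ and a set $Z_i$ of probability at most $(6m-3)/(n-1)_{m-1}$. Complete $a$ by letting it continue as $a^i$ when its first fitness is $h_i$.

If $b(\emptyset)=1$, let $b^i$ be the continuation of $b$ after the first fitness $h_i$. Say that $b$ *agrees at $i$* if $b(h_i)=a(h_i)$. Let $Z$ consist of $Z_0$, together with every $b$ with $b(\emptyset)=1$ such that either

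- $b$ agrees at all of $1,\dots,m$; or
- for some $i$, $b$ agrees at $1,\dots,i-1$ and $b^i\in Z_i$.

Let $S$ be nonempty and balanced. If some member has a first point other than 1, then $S$ meets $Z_0$. So suppose that all members start at 1. If they all agree at every index, then $S\subseteq Z$.

Otherwise, let $i$ be the least index at which some member disagrees. A member $b$ realises $(h_iv,h_iw)$ for $a$ exactly when $b^i$ realises $(v,w)$ for $a^i$. Hence $\{b^i:b\in S\}$ is balanced for $a^i$. It contains an algorithm whose first point differs from that of $a^i$, so it meets $Z_i$. By the minimality of $i$, the corresponding member of $S$ lies in $Z$.

Lemma 1 therefore applies. Given $b(\emptyset)=1$, the $b^i$ are independent and uniform, and each agreement has probability $1/(n-1)$. For large $n$ we conclude that

$$\varepsilon(a)\le\frac{6m+3}{(n)_m}+\frac1{n(n-1)^m}+\frac{6m-3}{(n)_m}\sum_{j\ge0}(n-1)^{-j}\le\frac{13m}{(n)_m}.\qquad∎$$

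## 6 Free Leftovers for Arbitrary and Typical Algorithms

The algorithm of section 5 was built for the purpose. We now show that no special design is needed to make the unbeaten proportion very small.

**Theorem 3** For $3\le m\le n$ and every algorithm $a$,

$$\varepsilon(a)\le\left(\frac{21m^2\ln n}{n}\right)^{\lfloor2m/3\rfloor-1}.$$

The idea is to enlarge the overlap between two words by one fitness at a time. By (3), each step gains a factor of about $n$. The next lemma shows that a step uses at most three evaluations and splits the argument into few cases.

**Lemma 3** Suppose that $m\ge3$ and $L:=\lceil8m\ln n\rceil\le n$. Let the words $v,w$ have exactly $s$ common fitnesses, with $|v|>s$ and $|w|\le m-3$. Then there are a set $D$ with $\Pr(D)\le n^{-m}$, and a list of at most $m(L+1)$ words $w'$, such that:

- each $w'$ has length at most $|w|+3$ and exactly $s+1$ fitnesses in common with $v$;
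- every balanced set which meets $R(v,w)\setminus D$ meets $R(v,w')$ for some listed $w'$.

**Proof of Lemma 3:**
Note that $m\le n/8$. Let $H$ be the set of points $a_v(y)$ for which $y$ is in $v$ but not in $w$. Fix one such fitness $y^*$, and put $x^*=a_v(y^*)$.

There are at least $(n-2m)^2\ge n^2/2$ ordered pairs $(y,y')$ of distinct fitnesses which occur in neither word. Colour each pair with the point $a(wyy')$. Let $U$ be the union of the $L$ largest of the $n$ colour classes, so that $|U|\ge Ln/2$.

From each of these $L$ classes, choose *representatives* $(y,y')$ whose points $a(wy)$ are distinct. Choose $m$ of them if possible, and otherwise one for each point $a(wy)$ which occurs in the class. The list consists of the words $wy$ with $y$ in $v$ but not in $w$, together with the words $wyy'y^*$ for all representatives $(y,y')$.

Let $D$ consist of those $b\in R(v,w)$ with $b(w)\notin H$ for which no $(y,y')\in U$ satisfies

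$$b(wy)\notin H\quad\text{and}\quad b(wyy')=x^*. \tag{4}$$

To bound $\Pr(D)$, condition on choices at the prefixes of $w$ which give $b\in R(v,w)$ and $b(w)\notin H$. None of these choices is $x^*$. Let $d_y\le n$ be the number of pairs in $U$ with first entry $y$. We have $b(wy)\notin H$ with probability at least $1/2$. Given this, (1) shows that (4) holds for one of the $d_y$ pairs with probability at least $d_y/(2n)$. Different $y$ are independent, so

$$\Pr(D)\le e^{-|U|/(4n)}\le e^{-L/8}\le n^{-m}.$$

Now let $S$ be balanced, and let $b\in S$ lie in $R(v,w)\setminus D$. If $b(w)\in H$, say $b(w)=a_v(y)$, then $b$ realises $(v,wy)$ and we are done. Otherwise (4) holds for some $(y,y')\in U$, and by (2) $b$ realises $(v,wyy'y^*)$. By balance, some $b'\in S$ realises $(wyy'y^*,v)$.

We claim that the class of $(y,y')$ has a representative $(\tilde y,\tilde y')$ such that $a(w\tilde y)$ is not among the points which $b'$ visits along $v$. If the class has fewer than $m$ representatives, take the one with $a(w\tilde y)=a(wy)$. Suppose instead that it has $m$. One of the at most $m$ points to be avoided is $b'_v(y^*)$, which is the colour of the class. This point differs from every $a(w\tilde y)$, since $a$ does not revisit points. So at most $m-1$ representatives are excluded, which proves the claim.

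Along $w\tilde y\tilde y'y^*$, algorithm $a$ visits the same points as along $wyy'y^*$, except that $a(w\tilde y)$ replaces $a(wy)$. By (2), $b'$ realises $(w\tilde y\tilde y'y^*,v)$. One more use of balance completes the proof. ∎

**Proof of Theorem 3:**
Put $t=\lfloor2m/3\rfloor-1\ge1$. We may assume that $21m^2\ln n<n$, since otherwise the bound is trivial. Then $L\le n$ and $m\le n/8$. Put $N=m(L+1)$, so that $N\le9m^2\ln n$.

Call $(v,w)$ an *$s$-pair* if the words have exactly $s$ common fitnesses and $|v|+|w|\le3s+1$. We build a tree of depth $t$ whose nodes at depth $s$ are $s$-pairs. Its root is $(y,\emptyset)$, for an arbitrary fitness $y$. Every algorithm realises the root.

Consider an $s$-pair with $s<t$. Exchanging its two words does not affect which balanced sets meet $R(v,w)$, so assume $|v|\ge|w|$. If $|v|=s$, then both words consist of the same $s$ fitnesses. In that case append a new fitness to $v$. This leaves $R(v,w)$ unchanged, and the total length becomes $2s+1\le3s+1$. We may thus assume $|v|>s$. Also,

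$$|w|\le\frac{3s+1}2\le\frac{3t-2}2\le m-\frac52 ,$$

so $|w|\le m-3$. Lemma 3 now supplies a set $D$ and at most $N$ children, each an $(s+1)$-pair.

Let $Z$ be the union of the sets $D$ at the internal nodes and the sets $R(v,w)$ at the leaves. A nonempty balanced set which misses every $D$ can be followed from the root to a leaf, so Lemma 1 applies. There are at most $N^t$ leaves and at most $N^t$ internal nodes. By (3),

$$\varepsilon(a)\le\frac{N^t}{(n)_t}+\frac{N^t}{n^m}\le2\Big(\frac{8N}{7n}\Big)^t\le\Big(\frac{21m^2\ln n}{n}\Big)^t.\qquad∎$$

Together with Theorem 1, this gives $\varepsilon(a)=n^{-\Theta(m)}$ for every $a$, uniformly for $3\le m\le n^{1/3}$ and large $n$. A metric may also ignore all but the first few entries of each trace, so the bound for one budget holds for all larger budgets. In particular, $\varepsilon(a)\le189\ln n/n$ whenever $3\le m\le n$.

The condition $m\ge3$ cannot be dropped from this last statement. Let $m=2$, and let $a$ always visit points 1 and 2. If $b$ never visits either point, then each pair of disjoint traces arises on exactly $(n-4)!$ problems, and no other pair arises. So $a$ and $b$ tie under every well-behaved metric. The proportion of such $b$ is $(1-\frac2n)(1-\frac2{n-1})^n$, which tends to $e^{-2}$.

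The factor $2/3$ in Theorem 3 comes from spending three of the $2m$ available evaluations on each common fitness. A typical algorithm can reach the same point by a short word and by a long one, and this allows the extra evaluations to be recovered.

**Theorem 4** Let $4\le m\le n/(256\ln n)$. Then all but a proportion $e^{-n/256}$ of algorithms $a$ satisfy $\varepsilon(a)\le2^{m-2}/(n)_{m-3}$.

**Proof of Theorem 4:**
Fix distinct fitnesses $y_1,\dots,y_{m-2}$, and call all others *spare*. We use a binary tree of depth $m-3$ which does not depend on $a$. A node at depth $s$ is a pair $(v,w)$ in which $v$ is an ordering of $y_1,\dots,y_{s+1}$ and $w$ is an ordering of $y_1,\dots,y_s$. The root is $(y_1,\emptyset)$. For $s\le m-4$, the children of $(v,w)$ are

$$(v\,y_{s+2},\ w\,y_{s+1})\qquad\text{and}\qquad(w\,y_{s+2}\,y_{s+1},\ v).$$

At such a node, put $x=a_v(y_{s+1})$ and $z=a(wy_{s+2})$. Let $D_a(v,w)$ consist of those $b\in R(v,w)$ with $b(w)\ne x$ for which no word $u$ of three spare fitnesses satisfies

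$$b(wu)=x\quad\text{and}\quad a(wu)=z. \tag{5}$$

Suppose that a balanced set $S$ contains some $b\in R(v,w)\setminus D_a(v,w)$. If $b(w)=x$, then $b$ realises the first child. Otherwise take $u$ as in (5). Then $b$ realises $(v,wuy_{s+1})$, so some $b'\in S$ realises $(wuy_{s+1},v)$. By (5), algorithm $a$ finds $y_1,\dots,y_{s+1}$ at the same points along $wuy_{s+1}$ as along $wy_{s+2}y_{s+1}$. Hence $b'$ realises the second child.

Let $D_a$ be the union of the sets $D_a(v,w)$. Lemma 1 and (3) give

$$\varepsilon(a)\le\frac{2^{m-3}}{(n)_{m-3}}+\Pr(D_a). \tag{6}$$

Now draw $a$ and $b$ independently and uniformly, and fix an internal node. Condition on the choices of $a$ at the prefixes of $v$ and of $wy_{s+2}$, and on those of $b$ at the prefixes of $w$. These choices determine $x$ and $z$. They also determine whether $b\in R(v,w)$ and $b(w)\ne x$, and we suppose that both hold. At the prefixes of $w$, algorithm $a$ has then not used $z$, and $b$ has not used $x$. No word containing a spare fitness has been conditioned on.

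Each entry of $u=u_1u_2u_3$ can be chosen in at least $n/2$ ways. At each of $wu_1$ and $wu_1u_2$, the probability that $a$ avoids $z$ and $b$ avoids $x$ is at least $1/2$. Given both avoidances, each $u_3$ independently satisfies (5) with probability at least $n^{-2}$.

By (1), given avoidance at $wu_1$, each $u_2$ independently leads to a solution of (5) with probability at least $\frac12\cdot\frac1{4n}=\frac1{8n}$. Likewise, each $u_1$ independently does so with probability at least $\frac12\cdot\frac1{32}=\frac1{64}$. So there is no solution with probability at most $e^{-n/128}$.

The mean of $\Pr(D_a)$ over $a$ is therefore at most $2^{m-3}e^{-n/128}$. By Markov's inequality, $\Pr(D_a)$ exceeds $2^{m-3}/(n)_{m-3}$ for a proportion of at most $n^me^{-n/128}\le e^{-n/256}$ of algorithms $a$. For all other $a$, (6) gives the result. ∎

## 7 Simpler Comparative Metrics

The metrics of Lemma 1 use weights of very different sizes, and they depend on the order of evaluation. Metrics used in multiobjective optimisation usually depend only on the sets of vectors found. For a fixed budget, neither feature is needed in order to beat almost all rivals, although our bound becomes much weaker.

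**Theorem 5** Fix $m\ge3$. For every algorithm $a$ there is a well-behaved metric, with values in $\{-1,0,1\}$ and depending only on the two sets of fitnesses, under which $a$ outperforms all but a proportion $O\big((\ln n/n)^{1/m!}\big)$ of algorithms. The implied constant depends only on $m$.

**Proof of Theorem 5:**
Let $n$ be large. Put $r=m!$, $\theta=16\ln n/n$ and $k=\lceil2n\theta^{1/r}\rceil$, so that $2r\le k\le n$. Fix a trace $v$, with fitness set $V$ and first entry $y^*$. Let $H$ be the set of points which $a$ visits along $v$.

For a word $u$ of $m-1$ fitnesses outside $V$, consider the points $a_w(y^*)$ as $w$ ranges over the orderings of $uy^*$. There are at most $r$ of them. A uniform set $Q$ of $k$ points contains them all with probability at least $(k)_r/(n)_r\ge(k/2n)^r\ge\theta$. We can therefore fix $Q$ so that this holds for a proportion at least $\theta$ of the words $u$. Call these words *good*.

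Let $\Psi$ be $1$ when the first trace has fitness set $V$ and the second is an ordering of $uy^*$ for some good $u$. Let it be $-1$ in the reverse situation, and $0$ otherwise.

If $G_\Psi(a,b)$ contains a term $-1$, then $b_{v'}(y^*)\in Q$ for some ordering $v'$ of $V$. This has probability at most $rk/n$.

It remains to find a term $+1$. By averaging, there is a word $p$ of length $m-3$ such that $yy'p$ is good for at least $\theta n^2/2$ pairs $(y,y')$. Let $d_y$ of these pairs begin with $y$. Condition on a first point $b(\emptyset)\notin H$, which excludes a proportion $m/n$ of algorithms.

For each $y$, we have $b(y)\notin H$ with probability at least $1/2$. Given this, each of the $d_y$ pairs independently has probability at least $1/(2n)$ that $b$ avoids $H$ at the proper prefixes of $yy'p$ and that $b(yy'p)=a(\emptyset)$. In that event $b$ realises $(v,yy'py^*)$, which gives a term $+1$.

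By (1), each $y$ independently yields such a term with probability at least $d_y/(8n)$. So there is none with probability at most $e^{-\theta n/16}=1/n$. The unbeaten proportion is at most $(rk+m+1)/n$, as required. ∎

Finally, agreement with an accepted absolute metric does not remove these effects. Let $\Phi$ be any absolute metric, such as hypervolume, and let $\Psi$ be one of our metrics. By NFL, the well-behaved metric

$$\Phi(v)-\Phi(w)+\eta\Psi(v,w)$$

has totals $\eta G_\Psi(a,b)$. For small $\eta>0$, it prefers the same trace as $\Phi$ whenever $\Phi(v)\ne\Phi(w)$, and $a$ outperforms exactly the same rivals as under $\Psi$.

## 8 Concluding Summary

The Free Leftovers theorem supplies each algorithm with a beaten rival. We have shown that, on large permutation spaces and with at least three evaluations, one suitably chosen metric lets any given algorithm beat almost all deterministic rivals at once. A proportion of at least $1/(n)_m$ always remains unbeaten, and for each fixed $m\ge4$ an explicit algorithm attains this order.

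Our metrics are tailored to the winning algorithm, and the winning margins can be very small. The results therefore do not rank practical optimisers under standard indicators. They show that beating nearly every algorithm over a whole permutation space, under one well-behaved metric, is by itself no evidence of quality.

Two gaps remain. We do not know whether the factor $13m$ in Theorem 2 can be replaced by a constant. Nor do we know whether the exponent of about $2m/3$ in Theorem 3 is the truth for some algorithms, or whether every algorithm does nearly as well as a typical one.

## References

1. Corne, D.W. and Knowles, J.D. (2003) No Free Lunch and Free Leftovers Theorems for Multiobjective Optimisation Problems, in *Evolutionary Multi-Criterion Optimization (EMO 2003)*, LNCS 2632, Springer, pp. 327–341.
2. Corne, D.W. and Knowles, J.D. (2003) Some Multiobjective Optimizers are Better than Others, in *Proc. 2003 Congress on Evolutionary Computation*, IEEE.
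3. Immorlica, N., Kalai, A.T., Lucier, B., Moitra, A., Postlewaite, A. and Tennenholtz, M. (2011) Dueling Algorithms, in *Proc. STOC 2011*; arXiv:1101.2883.
4. Joyce, T. and Herrmann, J.M. (2018) A Review of No Free Lunch Theorems, and Their Implications for Metaheuristic Optimisation, in *Nature-Inspired Algorithms and Applied Optimization*, Springer.
5. Köppen, M. (2003) On the Benchmarking of Multiobjective Optimization Algorithm, in *Knowledge-Based Intelligent Information and Engineering Systems*, Part 1, Springer.
6. McDermott, J. (2019) When and Why Metaheuristics Researchers Can Ignore "No Free Lunch" Theorems, arXiv:1906.03280.
7. Montañez, G.D. (2016) The Famine of Forte: Few Search Problems Greatly Favor Your Algorithm, arXiv:1609.08913.
8. Schumacher, C., Vose, M.D. and Whitley, L.D. (2001) The No Free Lunch and Problem Description Length, in *Proc. GECCO 2001*, Morgan Kaufmann, pp. 565–570.
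9. Service, T.C. (2010) A No Free Lunch Theorem for Multi-objective Optimization, *Information Processing Letters* **110**: 917–923.
10. Wolpert, D.H. (2020) What is Important about the No Free Lunch Theorems?, arXiv:2007.10928.
11. Wolpert, D.H. and Macready, W.G. (1997) No Free Lunch Theorems for Optimization, *IEEE Transactions on Evolutionary Computation* **1**(1): 67–82.
12. Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C.M. and Grunert da Fonseca, V. (2003) Performance Assessment of Multiobjective Optimizers: An Analysis and Review, *IEEE Transactions on Evolutionary Computation* **7**(2): 117–132.
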